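\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.33cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage[round]{natbib}

\newcommand{\1}{\mathbbm{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\bm{\Theta}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\q}{\bm{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Ass}{Assumption}

\title{A Second-Moment Proof of Consistency for General Nonparametric Classification Methods in Cognitive Diagnosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cognitive diagnosis classifies subjects by the latent attributes they possess, and the general nonparametric classification method does so by least squares. Cui, Liu and Xu proved that its modified version is consistent without a consistent initialization or a calibration sample. Their proof combines a uniform convergence theorem over all assignments of subjects with a case analysis of item-level confusion tables. This article derives their main theorem from two short lemmas that use only second moments, the Cauchy--Schwarz inequality and a count of pairs of subjects. The resulting bound holds in expectation at every sample size and has no logarithmic factor.
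\end{abstract}

\section{Introduction}

Cognitive diagnosis models (CDMs) explain a subject's responses to test items through a vector of binary latent attributes, such as skills mastered or symptoms present. Parametric CDMs, including the DINA model \citep{JS} and its generalization \citep{dlT}, are usually fitted by maximum likelihood. Nonparametric methods instead assign each subject to the latent class whose center is nearest to the observed responses. The nonparametric classification (NPC) method of \citet{CD} fixes the centers in advance. The general NPC (GNPC) method of \citet{CSB} estimates some of their coordinates, and the modified GNPC method of \citet{Ma} estimates all of them.

The theory of these methods developed in stages. \citet{WD} proved the consistency of NPC. \citet{CK} and \citet{Ma} treated the two GNPC methods, assuming respectively a consistent initialization and a consistently classified calibration sample. \citet{CLX} removed these assumptions by studying the global minimizer of the loss. Their main result, Theorem~1, bounds the misclassification rate of the modified GNPC method by
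\[
o_p\left(\frac{(\log J)^{\tilde\epsilon}}{\delta_J\sqrt J}\right),
\]
where $J$ is the test length and each attribute is measured on its own by at least $J\delta_J$ items. Their proof takes five lemmas and a proposition. It parallels the analysis of joint maximum likelihood by \citet{GX}, which draws on the blockmodel arguments of \citet{CWA}. We know of no other proof of this theorem. The recent exact recovery results of \citet{GHX} concern a spectral estimator in an additive model and do not apply to the GNPC minimizer.

In this article, we give a proof of about one page that needs no exponential inequality and no union bound. Its first half bounds the error of the fitted response probabilities. It uses the standard basic inequality for least squares, followed by a Cauchy--Schwarz bound on cross-products of the noise. That device is borrowed from the econometrics of factor models and grouped panels \citep{BN,BM}. The second half turns the fitting error into a classification error. Like \citet{GX} and \citet{CLX}, we look only at single-attribute items. The step that we have not seen in this literature is to compare each misclassified subject with every subject of the opposite true status. The comparison gives one inequality that holds for every such item, however poor the classification, so no exceptional items need to be controlled.

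Section~\ref{sec:setup} defines the estimators and describes the existing proof. Section~\ref{sec:main} states the main theorem and some by-products, and Section~\ref{sec:disc} concludes. The supplementary material contains all proofs. Its Sections~\ref{app:prelim} and~\ref{app:main} make up the whole proof of the main theorem.

\section{Model Setup and Nonparametric Methods}\label{sec:setup}

There are $N$ subjects, $J$ items and $K$ attributes, and we write $[m]=\{1,\dots,m\}$. Subject $i$ has a profile $\al_i=(a_{i,1},\dots,a_{i,K})\in\{0,1\}^K$, and $\A=(a_{i,k})$. The known Q-matrix has rows $\q_j\in\{0,1\}^K$, which indicate the attributes required by each item. The item parameters $\T=(\theta_{j,\al})$ lie in $[0,1]$ and depend only on the required attributes:
\begin{equation}\label{eq:Q}
\al\circ\q_j=\tilde\al\circ\q_j\ \Longrightarrow\ \theta_{j,\al}=\theta_{j,\tilde\al},
\end{equation}
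where $\circ$ is the entrywise product. The true parameters $(\A^0,\T^0)$ are nonrandom and satisfy \eqref{eq:Q}. The responses $\R=(R_{i,j})$ are independent Bernoulli variables with means $P_{i,j}=\theta^0_{j,\al_i^0}$. With $\bm e_k$ the $k$-th unit vector, $\J_k=\{j:\q_j=\bm e_k\}$ is the set of single-attribute items for attribute $k$.

\paragraph{Nonparametric CDMs: Modified and Original GNPC}
Both methods minimize
\[
\ell(\A,\T|\R)=\sum_{i=1}^N\sum_{j=1}^J(R_{i,j}-\theta_{j,\al_i})^2
\]
subject to \eqref{eq:Q}. Exchanging the labels $0$ and $1$ of an attribute, in both $\A$ and $\T$, preserves the loss and \eqref{eq:Q}. A labelling convention is therefore necessary for consistency. For the modified GNPC method, \citet[Section~2]{CLX} adopt the identifiability constraint
\begin{equation}\label{eq:mono}
\al\succeq\tilde\al\ \Longrightarrow\ \theta_{j,\al}\ge\theta_{j,\tilde\al},
\end{equation}
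where $\succeq$ is the coordinatewise order. The original GNPC method, for which every $\q_j$ is nonzero, instead requires
\begin{equation}\label{eq:pin}
\theta_{j,\al}=0\ \text{ if }\ \al\circ\q_j=\bm0,\qquad
\theta_{j,\al}=1\ \text{ if }\ \al\circ\q_j=\q_j.
\end{equation}

\paragraph{Difficulties in the Existing Consistency Proof}
The proof of \citet{CLX} has two laborious parts. The first minimizes out $\T$ and compares the empirical and expected losses uniformly in $\A$. It requires a decomposition of their difference, two applications of Hoeffding's inequality, a count of the possible arrays of sample means, and a union bound over all $2^{KN}$ assignments. The second computes the excess loss of each single-attribute item from a $2\times2$ confusion table. It then sorts the items into three types, shows that two types are rare, and arranges the remaining items into identity blocks. Lemma~\ref{lem:noise} below replaces the first part, and Lemma~\ref{lem:pairs} replaces the second.

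\section{Main Results}\label{sec:main}

We work under the assumptions of \citet{CLX}. In asymptotic statements $K$, $\delta$ and $\epsilon$ are fixed, while $\delta_J$ may tend to zero.

\begin{Ass}\label{ass:gap}
For some $\delta>0$, we have $(\theta^0_{j,\al}-\theta^0_{j,\tilde\al})^2\ge\delta$ whenever $\al\circ\q_j\ne\tilde\al\circ\q_j$.
\end{Ass}

\begin{Ass}\label{ass:design}
For some $\delta_J>0$ and $\epsilon>0$, we have $|\J_k|\ge J\delta_J$ for every $k\in[K]$, and $|\{i:\al_i^0=\al\}|\ge\epsilon N$ for every $\al\in\{0,1\}^K$.
\end{Ass}

Assumption~\ref{ass:gap} makes each item informative. Assumption~\ref{ass:design} supplies enough items for each attribute and enough subjects for each profile. The classification error rate of an estimator $\widehat\A$ is
\[
\err(\widehat\A)=\frac1N\sum_{i=1}^N\1\{\widehat\al_i\ne\al_i^0\}.
\]

\subsection{Consistency Results for Modified GNPC}

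\begin{Thm}[Consistency of modified GNPC]\label{thm:main}
In the model with constraints \eqref{eq:Q} and \eqref{eq:mono}, let $(\widehat\A,\widehat\T)$ be any minimizer of $\ell$. Under Assumptions~\ref{ass:gap} and~\ref{ass:design}, for all $N$ and $J$,
\begin{equation}\label{eq:main}
\E[\err(\widehat\A)]\le\frac{8\cdot4^K}{\epsilon\,\delta\,\delta_J}\left(\frac1N+\frac1{4\sqrt J}\right).
\end{equation}
Consequently, if $N,J\to\infty$ with $\sqrt J=O(N)$, then for every $\tilde\epsilon>0$,
\begin{equation}\label{eq:rate}
\err(\widehat\A)=O_p\left(\frac1{\delta_J\sqrt J}\right)
=o_p\left(\frac{(\log J)^{\tilde\epsilon}}{\delta_J\sqrt J}\right).
\end{equation}
\end{Thm}

Theorem~1 of \citet{CLX} is the $o_p$ statement in \eqref{eq:rate} under the stronger scaling condition $\sqrt J=O(N^{1-c})$, $c\in(0,1)$.

The result does not depend on how the labels are fixed. In their supplement, \citet{CLX} fix them by ordering averages of the true probabilities rather than the fitted parameters. Part (a) below covers that convention, and part (b) covers the absence of any convention.

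\begin{Prop}[Other labelling conventions]\label{prop:labels}
Keep Assumptions~\ref{ass:gap} and~\ref{ass:design}, but drop \eqref{eq:mono} for both the truth and the estimator. Then \eqref{eq:main} and \eqref{eq:rate} remain valid in each of the following cases.
\begin{enumerate}
\item[(a)] The loss is minimized under \eqref{eq:Q} over those $\A$ for which, for all $k$ and $j\in\J_k$, the average of $P_{i,j}$ over $\{i:a_{i,k}=1\}$ exceeds its average over $\{i:a_{i,k}=0\}$; and $\A^0$ has this property.
\item[(b)] The loss is minimized under \eqref{eq:Q} alone, and the error is evaluated after complementing each column of $\widehat\A$ that differs from the corresponding column of $\A^0$ in more than $N/2$ entries.
\end{enumerate}
\end{Prop}

Randomness enters the proof of Theorem~\ref{thm:main} through a single expectation. Estimating it with Hoeffding's inequality, in place of a second moment, improves the rate.

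\begin{Prop}[A faster rate]\label{prop:fast}
In the setting of Theorem~\ref{thm:main}, for all $N$ and $J$,
\[
\E[\err(\widehat\A)]\le\frac{8\cdot4^K}{\epsilon\,\delta\,\delta_J}\left(\frac{\log3}N+\frac{\log2}J\right).
\]
\end{Prop}

The order $1/N+1/J$ is familiar from the estimation of mean matrices with a fixed number of row clusters \citep{GLMZ,KLTZ}. Lemma~\ref{lem:pairs} transfers it to the attribute profiles.

\subsection{Consistency Results for Original GNPC}

The truth need not satisfy \eqref{eq:pin}, so the bound for the original method contains a bias term. Let $\T^*$ be obtained from $\T^0$ by resetting the entries named in \eqref{eq:pin} to $0$ and $1$, and put
\[
\lambda_{N,J}^2=\frac1{NJ}\sum_{i,j}\bigl(\theta^*_{j,\al_i^0}-P_{i,j}\bigr)^2.
\]

\begin{Ass}\label{ass:half}
Every item satisfies $\theta^0_{j,\bm0}<1/2<\theta^0_{j,\bm1}$.
\end{Ass}

\begin{Thm}[Error bound for original GNPC]\label{thm:orig}
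Let $(\widehat\A,\widehat\T)$ minimize $\ell$ under \eqref{eq:Q} and \eqref{eq:pin}. Under Assumptions~\ref{ass:design} and~\ref{ass:half}, there is a random variable $U\ge0$ such that
\[
\err(\widehat\A)\le\frac{4\lambda_{N,J}^2}{\delta_J}+U,\qquad
\E[U]\le\frac{4^{K+1}}{\delta_J}\left(\frac1N+\frac1{\sqrt J}\right).
\]
\end{Thm}

By Markov's inequality, this implies Theorem~3 of \citet{CLX}, with the same bias term.

\section{Discussion}\label{sec:disc}

The consistency of the modified GNPC method rests on two facts. The matrix of fitting errors has few distinct rows, so it cannot align well with the noise. Each misclassified attribute also forces a fixed amount of squared error on every item that measures that attribute alone.

The proof of Theorem~\ref{thm:main} never uses a formula for $\widehat\T$, and it uses optimality only through $\ell(\widehat\A,\widehat\T|\R)\le\ell(\A^0,\T^0|\R)$. It therefore covers any feasible estimate that fits the data at least as well as the truth. It does not show that the usual alternating algorithms find such an estimate. For numerical evidence on that question, and for the passage from classification error to item parameter error, see \citet{CLX}.

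\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\large\bf Supplementary Material\end{center}

Section~\ref{app:prelim} fixes notation and Section~\ref{app:main} proves Theorem~\ref{thm:main}. Sections~\ref{app:props} and~\ref{app:orig} prove the additional results, which Theorem~\ref{thm:main} does not use.

\section{Preliminaries}\label{app:prelim}

For vectors and matrices, $\ip{\cdot}{\cdot}$ is the sum of entrywise products and $\|\cdot\|$ is the associated norm. Define the $N\times J$ noise matrix $\X$ and fitting error matrix $\D$ by
\[
X_{i,j}=R_{i,j}-P_{i,j},\qquad D_{i,j}=\widehat\theta_{j,\widehat\al_i}-P_{i,j}.
\]
Row $i$ of $\D$ is determined by the pair $(\widehat\al_i,\al_i^0)$, so $\D$ has at most $4^K$ distinct rows. Write $\X_i$ for row $i$ of $\X$, and set
\[
\X_S=\sum_{i\in S}\X_i,\qquad T=\max_{\emptyset\ne S\subseteq[N]}\frac{\|\X_S\|^2}{|S|}.
\]
Finally, let $m_k=|\{i:\widehat a_{i,k}\ne a^0_{i,k}\}|$. A misclassified subject has at least one wrong attribute, so $\sum_km_k\ge N\err(\widehat\A)$.

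\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Outline of the proof}

Step~1 bounds $\|\D\|^2$ from above in terms of the noise. Step~2 bounds it from below in terms of the classification error. Comparing the two bounds gives the theorem.

\subsection{First Half of the Proof}

\begin{Lem}\label{lem:noise}
Every $N\times J$ matrix $\mathbf M$ with at most $r$ distinct rows satisfies $\ip{\X}{\mathbf M}\le\sqrt{rT}\,\|\mathbf M\|$. Moreover, $\E[T]\le J+N\sqrt J/4$.
\end{Lem}

\begin{proof}
Partition $[N]$ into at most $r$ nonempty sets $S$, on each of which the rows of $\mathbf M$ equal a common vector $\bm v_S$. By the Cauchy--Schwarz inequality, used twice,
\[
\ip{\X}{\mathbf M}=\sum_S\ip{\X_S}{\bm v_S}\le\sqrt T\sum_S\sqrt{|S|}\,\|\bm v_S\|\le\sqrt{rT}\,\|\mathbf M\|.
\]
Next let $W=\bigl(\sum_{i\ne i'}\ip{\X_i}{\X_{i'}}^2\bigr)^{1/2}$, where the sum is over ordered pairs in $[N]$. For every $S\subseteq[N]$,
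\[
\|\X_S\|^2=\sum_{i\in S}\|\X_i\|^2+\sum_{i,i'\in S,\ i\ne i'}\ip{\X_i}{\X_{i'}}\le|S|J+|S|W.
\]
Here we used $|X_{i,j}|\le1$ in the first sum, and Cauchy--Schwarz in the second, which has fewer than $|S|^2$ terms. Thus $T\le J+W$. For $i\ne i'$, the $J$ products $X_{i,j}X_{i',j}$ are independent, with mean zero and variance at most $1/16$. Hence $\E[W^2]\le N^2J/16$, and $\E[W]\le N\sqrt J/4$.
\end{proof}

\noindent\textbf{Step 1}. The true parameters are feasible, so
\[
\|\X-\D\|^2=\ell(\widehat\A,\widehat\T|\R)\le\ell(\A^0,\T^0|\R)=\|\X\|^2.
\]
Expanding the square and applying Lemma~\ref{lem:noise} gives $\|\D\|^2\le2\ip{\X}{\D}\le2\sqrt{4^KT}\,\|\D\|$. Therefore
\begin{equation}\label{eq:upper}
\|\D\|^2\le4^{K+1}T.
\end{equation}

\subsection{Second Half of the Proof}

\begin{Lem}\label{lem:pairs}
Let $x,y\in\{0,1\}^N$ differ in $m$ coordinates, and suppose that $x$ has at least $\epsilon N$ zeros and at least $\epsilon N$ ones. Let $f,g:\{0,1\}\to\mathbb R$ satisfy $f(1)-f(0)\ge\sqrt\delta$ and $g(1)\ge g(0)$. Then
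\[
\sum_{i=1}^N\bigl(g(y_i)-f(x_i)\bigr)^2\ge\frac{\epsilon\delta}2\,m.
\]
\end{Lem}

\begin{proof}
Put $d_i=g(y_i)-f(x_i)$. There are at least $m\epsilon N$ ordered pairs $(i,i')$ with $y_i\ne x_i$ and $x_{i'}\ne x_i$. For such a pair,
\begin{align*}
d_i-d_{i'}&=[g(1)-g(y_{i'})]+[f(1)-f(0)]\ge\sqrt\delta&&\text{if }x_i=0,\\
d_{i'}-d_i&=[g(y_{i'})-g(0)]+[f(1)-f(0)]\ge\sqrt\delta&&\text{if }x_i=1.
\end{align*}
Hence
\[
m\epsilon N\delta\le\sum_{i,i'}(d_i-d_{i'})^2=2N\sum_id_i^2-2\Bigl(\sum_id_i\Bigr)^2\le2N\sum_id_i^2.\qedhere
\]
\end{proof}

\noindent\textbf{Step 2}. Let $j\in\J_k$. By \eqref{eq:Q}, there are functions $f$ and $g$ with $\theta^0_{j,\al}=f(a_k)$ and $\widehat\theta_{j,\al}=g(a_k)$ for all $\al=(a_1,\dots,a_K)$. Both are nondecreasing by \eqref{eq:mono}, and Assumption~\ref{ass:gap} then gives $f(1)-f(0)\ge\sqrt\delta$. By Assumption~\ref{ass:design}, Lemma~\ref{lem:pairs} applies with $x_i=a^0_{i,k}$ and $y_i=\widehat a_{i,k}$, so
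\begin{equation}\label{eq:item}
\sum_{i=1}^ND_{i,j}^2\ge\frac{\epsilon\delta}2\,m_k.
\end{equation}
Summing over the disjoint sets $\J_k$, each of size at least $J\delta_J$, we obtain
\[
\|\D\|^2\ge\frac{\epsilon\delta}2\,J\delta_J\sum_km_k\ge\frac{\epsilon\delta}2\,NJ\delta_J\err(\widehat\A).
\]
Together with \eqref{eq:upper}, this shows that for every realization of the data,
\begin{equation}\label{eq:det}
\err(\widehat\A)\le\frac{8\cdot4^K}{\epsilon\,\delta\,\delta_J}\cdot\frac T{NJ}.
\end{equation}
Taking expectations and using Lemma~\ref{lem:noise} proves \eqref{eq:main}. If $\sqrt J=O(N)$, the right side of \eqref{eq:main} is $O(1/(\delta_J\sqrt J))$. Markov's inequality and $(\log J)^{\tilde\epsilon}\to\infty$ then give \eqref{eq:rate}.\hfill$\square$

\section{Proofs of Proposition~\ref{prop:labels} and Proposition~\ref{prop:fast}}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:labels}}

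In both cases the truth is feasible, so Step~1 is unchanged and only \eqref{eq:item} needs checking. Take $f,g,x,y$ as in Step~2.

(a) The condition on $\A^0$ says that $f(1)>f(0)$, so $f(1)-f(0)\ge\sqrt\delta$. Let $\bar g(b)$ be the average of $f(x_i)$ over $\{i:y_i=b\}$. The condition on $\widehat\A$ says that $\bar g(1)>\bar g(0)$. An average minimizes the sum of squared deviations, so
\[
\sum_iD_{i,j}^2\ge\sum_i\bigl(\bar g(y_i)-f(x_i)\bigr)^2.
\]
Lemma~\ref{lem:pairs} applied to $\bar g$ gives \eqref{eq:item}.

(b) Replacing $(f,g)$ by $(-f,-g)$ if necessary, we may assume that $f(1)-f(0)\ge\sqrt\delta$. If $g(1)\ge g(0)$, apply Lemma~\ref{lem:pairs} as before. Otherwise apply it to the labels $1-y_i$ and the function $b\mapsto g(1-b)$. In either case \eqref{eq:item} holds with $\min\{m_k,N-m_k\}$ in place of $m_k$. This is the number of errors in column $k$ after the stated complementation.\hfill$\square$

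\subsection{Proof of Proposition~\ref{prop:fast}}

The inequality of \citet{H} states that a sum $Y$ of $n$ independent mean-zero variables, each confined to an interval of length one, satisfies $\P(|Y|\ge s)\le2e^{-2s^2/n}$ for $s>0$. Fix a nonempty $S\subseteq[N]$ and put $\xi_j=(\sum_{i\in S}X_{i,j})^2/|S|$. Then $\P(\xi_j>t)\le2e^{-2t}$, so
\[
\E[e^{\xi_j}]=1+\int_0^\infty e^t\,\P(\xi_j>t)\,dt\le3.
\]
The $\xi_j$ are independent and sum to $\|\X_S\|^2/|S|$. Bounding the maximum over $S$ by the sum gives $\E[e^T]\le2^N3^J$. By Jensen's inequality, $\E[T]\le N\log2+J\log3$. Now take expectations in \eqref{eq:det}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:orig}}\label{app:orig}

Let $B_{i,j}=\theta^*_{j,\al_i^0}-P_{i,j}$. The matrix $\B$ is nonrandom and $\|\B\|^2=NJ\lambda_{N,J}^2$. Write $\D=\D'+\D''$, where $\D'$ retains the columns in $\bigcup_k\J_k$ and is zero elsewhere. Since $(\A^0,\T^*)$ is feasible, $\|\X-\D\|^2\le\|\X-\B\|^2$. Equivalently,
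\begin{equation}\label{eq:bias}
\|\D'\|^2\le\|\B\|^2-2\ip{\X}{\B}+2\ip{\X}{\D'}+\bigl(2\ip{\X}{\D''}-\|\D''\|^2\bigr).
\end{equation}
The matrix $\D''$ has at most $4^K$ distinct rows. By Lemma~\ref{lem:noise} and $2uv-v^2\le u^2$, the term in parentheses is at most $4^KT$.

For $j\in\J_k$, constraint \eqref{eq:pin} gives $D_{i,j}=\widehat a_{i,k}-P_{i,j}$. By Assumption~\ref{ass:half}, this exceeds $1/2$ in absolute value whenever $\widehat a_{i,k}\ne a^0_{i,k}$. Hence $\|\D'\|^2\ge NJ\delta_J\err(\widehat\A)/4$. The same formula for $D_{i,j}$ shows that
\[
\ip{\X}{\D'}\le V:=\sum_{i=1}^N\sum_{k=1}^K\sum_{b\in\{0,1\}}\Bigl|\sum_{j\in\J_k}X_{i,j}(b-P_{i,j})\Bigr|.
\]
Substituting into \eqref{eq:bias} yields $\err(\widehat\A)\le4\lambda_{N,J}^2/\delta_J+U$, with
\[
U=\frac4{NJ\delta_J}\Bigl(2|\ip{\X}{\B}|+2V+4^KT\Bigr).
\]
Each innermost sum in $V$ has mean zero and variance at most $J/4$, so $\E[V]\le KN\sqrt J$. Likewise $\E|\ip{\X}{\B}|\le\sqrt{NJ}/2$. By Lemma~\ref{lem:noise},
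\[
\E[U]\le\frac4{NJ\delta_J}\Bigl(4^KJ+(1+2K+4^{K-1})N\sqrt J\Bigr).
\]
Since $1+2K+4^{K-1}\le4^K$ for every integer $K\ge1$, the theorem follows.\hfill$\square$

\end{document}
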